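# The Sharp Sample Complexity of Adaptive Low-Rank Tensor Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many adaptively chosen entries are needed to recover an $n_1\times\cdots\times n_T$ tensor of rank at most $r$ whose first $T-1$ modes have coherence at most $\mu_0$. Krishnamurthy and Singh gave an upper bound of order $(\sum_t n_t)\,r^{T-1/2}\mu_0^{T-1}$ times a logarithm. We show that, for every order $T\ge2$ and every $\mu_0\ge2$, the minimax number of entries at failure probability $\delta$ is
$$
(1+o(1))\left(r\sum_{t<T}n_t+\frac{n_T\,r^{T-1}\log(r/\delta)}{-\log(1-\mu_0^{1-T})}\right)
$$
as $r$ grows, with dimensions large compared with $\mu_0r\log(r/\delta)$. The lower bound holds for all adaptive algorithms, and the leading constant is new even for matrices. We also obtain the optimal order for bounded rank. The upper bound rests on a subspace detection test that is more efficient than independent sampling.

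## 1 Introduction

In many measurement problems, such as probing a network or asking users for ratings, the observer chooses each measurement after seeing the previous ones. For low-rank completion, this freedom allows recovery even when the information is concentrated in a few unknown columns or slices.

Krishnamurthy and Singh [14] made this precise for tensors. Suppose that an order-$T$ tensor has rank $r$, that its first $T-1$ modes have coherence at most $\mu_0$, and that its last mode is arbitrary. Their main theorem, rescaled to failure probability $\delta$, gives exact recovery from
$$
36\Big(\sum_{t=1}^Tn_t\Big)r^{T-1/2}\mu_0^{T-1}\log(10Tr^{T+1}/\delta)\tag{1}
$$
entries in expectation. Their lower bound for adaptive algorithms is the parameter count, of order $r\sum_tn_t$. Later work removed the factor $\sqrt r$ or added hypotheses. A polynomial gap in $r$ remained for every $T\ge3$. This paper closes the gap, including the leading constant.

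### 1.1 Contributions

1. Under the hypotheses of [14], we give an algorithm that observes $r\sum_{t<T}n_t+O_T\big(n_T(\mu_0r)^{T-1}\log(r/\delta)\big)$ entries on every run. Each coordinate of an incoherent mode costs only $r$ samples.
2. For $\mu_0\ge2$ and large rank, we reduce the second term to $(1+o(1))\,n_Tr^{T-1}\log(r/\delta)/(-\log(1-\mu_0^{1-T}))$.
3. We prove that every adaptive algorithm needs the sum of these two terms, with the same constants. In particular, the factor $(\mu_0r)^{T-1}$ and the logarithm are unavoidable.
4. We give a subspace detection test that achieves, for an arbitrary known subspace, the gain that stratified sampling achieves for a block-structured one.

## 2 Related Work

Under uniform sampling, an $n\times n$ matrix with incoherent row and column spaces needs order $\mu_0rn\log n$ entries [7], and this many are now known to suffice [8, 18]. Hariri [9] determines the optimal order for general nonadaptive designs, where $\log n$ becomes $\log r$. These lower bounds do not cover adaptive algorithms.

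For adaptive matrix completion with an arbitrary row space, Krishnamurthy and Singh [15] improved their bound to $rn_1+O(\mu_0rn_2\log^2(r/\delta))$. Balcan and Zhang [1] removed one logarithm and proved a lower bound of the same order within their column-sampling model. Ramazanli and Póczos [16] replace coherence by the sparsity of vectors in the row and column spaces.

For tensors, using the sharper test of [15] in the recursion of [14] removes the factor $\sqrt r$ from (1), up to logarithms (cf. [13]). The resulting bound still multiplies $\sum_tn_t$ by $r^{T-1}$. Haselby et al. [11, 12] obtain $O(\mu_0nr\log(r/\delta)+Tnr)$ samples under different hypotheses: two factor matrices of full column rank, a Kruskal rank condition, and restrictions on zero entries of the factors. Our lower bound shows that incoherence alone cannot give this rate for $T\ge3$.

Several of our tools have precedents. Reconstruction from a core and a few fibers is the tensor CUR decomposition [5, 6]; see also [19]. Testing slices in sequence comes from [14], which builds on subspace detection with missing data [2]. Turning a wrong prediction into a new basis vector is familiar from the learning of multiplicity automata [4]. Our test adds samples in underrepresented directions, in the spirit of spectral sparsification [3], and dependent sampling has also been used in active regression [17]. Our hard instances start from the block-diagonal examples of [7, 14].

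## 3 Definitions and Preliminaries

Throughout, $T\ge2$, $d=T-1$, $N=n_1\cdots n_d$ and $0<\delta\le1/2$. Logarithms are natural.

The **rank** of $\mathbb M\in\mathbb R^{n_1\times\cdots\times n_T}$ is the least number of outer products that sum to $\mathbb M$. A **mode-$t$ fiber** is a vector obtained by fixing every index except the $t$th. Let $A^{(t)}$ be the span of these fibers. This equals the span of the mode-$t$ factors of a minimal decomposition, which is the definition in [14]. Indeed, in a minimal decomposition the outer products of the remaining factors are linearly independent.

The **slice** $\mathbb M_j\in\mathbb R^N$ is obtained by fixing the last index to $j$. It lies in $A^{(1)}\otimes\cdots\otimes A^{(d)}$.

**Definition.** The **leverage scores** of a subspace $U\subseteq\mathbb R^n$ are $\ell_i(U)=\|\mathcal P_Ue_i\|^2$, where $\mathcal P_U$ is the orthogonal projection. Its **coherence** is $\mu(U)=\frac{n}{\dim U}\max_i\ell_i(U)$, with $\mu(\{0\})=1$.

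Let $\mathcal C$ be the class of tensors of rank at most $r$ with $\mu(A^{(t)})\le\mu_0$ for all $t\le d$. An algorithm knows the dimensions, $r$, $\mu_0$ and $\delta$. It observes entries one at a time and may be randomized. It is **$\delta$-correct** if it outputs $\mathbb M$ with probability at least $1-\delta$ for every $\mathbb M\in\mathcal C$. Let $Q^*$ be the least worst-case number of observations of a $\delta$-correct algorithm.

The sharp constant is
$$
\Lambda(\mu)=\frac1{-\log(1-\mu^{-d})},\qquad \mu^d-1\le\Lambda(\mu)\le\mu^d-\tfrac12 .
$$
The inequalities hold because $\Lambda(\mu)$ is the logarithmic mean of $\mu^d$ and $\mu^d-1$.

## 4 Exact Completion Problems

For each mode $t\le d$, the algorithm keeps one subspace $U_t\subseteq A^{(t)}$, shared by all slices. It also keeps a set $I_t\subseteq[n_t]$ such that restriction $U_t\to\mathbb R^{I_t}$ is bijective. Let $\Pi_tf$ be the vector of $U_t$ that agrees with $f$ on $I_t$, and let $\Pi_t$ act on tensors fiber by fiber. The current estimate is
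$$
\Pi\mathbb M=\Pi_1\cdots\Pi_d\mathbb M .
$$
It depends only on the **core** entries $I_1\times\cdots\times I_d\times[n_T]$, which the algorithm always observes.

A **mismatch** is a position at which $\mathbb M$ and $\Pi\mathbb M$ differ. From any mismatch, a few more observations locate a fiber outside some $U_t$ (Lemma 6). A **repair** observes that fiber and adds it to $U_t$. At most $r$ fibers per mode are therefore observed in full, and the remaining task is to find mismatches cheaply.

**Algorithm 1** (parameters $m$ and $\eta$).

1. Set $U_t=\{0\}$ and $I_t=\emptyset$ for $t\le d$.
2. Repeat $m$ times: observe a uniformly random entry, and repair if it is a mismatch.
3. For each slice $j\in[n_T]$:
   - (a) Set $U=\bigotimes_{t\le d}U_t$, $\ K=\mu_0^d\prod_{t\le d}\min\{r,\dim U_t+\eta r\}$ and $L=\log(2dr/\delta)$.
   - (b) Draw a fresh set $\Omega$ from Theorem 3, and observe $\mathbb M_j$ on $\Omega$.
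   - (c) If there is a mismatch, make one repair and return to (a) with the same $j$.

   Abort if $\max_i\ell_i(U)>K/N$ in (a), or if Step 3 calls for more than $d\eta r$ repairs in total.
4. Return $\Pi\mathbb M$.

Our main upper bound follows. All proofs are in the appendices.

**Theorem 1.** *Suppose that $\dim A^{(t)}\le r$ and $\mu(A^{(t)})\le\mu_0$ for all $t\le d$. This holds for every $\mathbb M\in\mathcal C$.*

*(a) Take $m=\lceil dn_T(\mu_0r)^d\log(dr/\delta)\rceil$ and omit Step 3. Then Algorithm 1 recovers $\mathbb M$ with probability at least $1-\delta$, and always observes at most*
$$
r\sum_{t\le d}n_t+(n_T+d^2)r^d+m
$$
*entries.*

*(b) For every $\epsilon>0$ there is $C=C(\epsilon,T)$ with the following property. If $\mu_0^d\ge2$ and $n_T\ge r\ge C$, then for suitable $m$ and $\eta$, Algorithm 1 recovers $\mathbb M$ with probability at least $1-\delta$, and always observes at most*
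$$
r\sum_{t\le d}n_t+(1+\epsilon)\,\Lambda(\mu_0)\,n_Tr^d\log(r/\delta)
$$
*entries.*

For equal dimensions and constant $\delta$, part (b) improves (1) by a factor of order $T^2\sqrt r$. The gain is larger when the incoherent modes are the long ones, since the coefficient of each such $n_t$ falls from more than $r^{T-1/2}\mu_0^{T-1}$ to $r$.

If all $T$ modes are incoherent, we may append a mode of length one. Part (a) then gives $r\sum_{t\le T}n_t+O_T((\mu_0r)^T\log(r/\delta))$ samples, and the second term does not depend on the dimensions. Uniform sampling needs order $n(\mu_0r)^{T-1}\log n$ entries for such tensors [14].

Taking $T=2$ gives the matrix case.

**Corollary 2.** *Let $\mu_0\ge2$ and $n_2\ge r\ge C(\epsilon)$. An $n_1\times n_2$ matrix of rank at most $r$, whose column space has coherence at most $\mu_0$, can be recovered with probability at least $1-\delta$ from*
$$
rn_1+(1+\epsilon)\frac{n_2r\log(r/\delta)}{\log\big(\mu_0/(\mu_0-1)\big)}
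$$
*entries.*

At $\mu_0=2$ this is asymptotically $r\log_2(r/\delta)$ entries per column, in addition to $r$ full columns.

The constant comes from a detection theorem. Define $c(\theta)=\theta/(-\log(1-\theta))$, with $c(0)=1$.

**Theorem 3.** *For every $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. Let $K>0$ and $L\ge0$. Let $U\subseteq\mathbb R^N$ have dimension $k\le K/2$ and leverage scores at most $K/N$. Given $U$, $K$ and $L$, one can draw a random set $\Omega\subseteq[N]$ that always satisfies*
$$
|\Omega|\le(1+\eta)\,c(k/K)\,KL+C_\eta K,
$$
*and such that*
$$
\mathbb P(v\text{ vanishes on }\Omega)\le e^{-L}
$$
*for every fixed $v\ne0$ for which $U+\operatorname{span}(v)$ has leverage scores at most $K/N$.*

To interpret this, let $U$ be spanned by the indicators of $k$ equal blocks that partition $[N]$. Let $v$ be the indicator of a fraction $\theta=k/K$ of one block. Under any distribution on $[N]$, some such support has probability at most $1/K$, so about $KL$ independent draws are needed. Taking $q$ uniform draws from every block instead misses the support with probability $(1-\theta)^q$, so about $c(\theta)KL$ draws suffice. Theorem 3 obtains this saving without any block structure.

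### 4.1 Lower Bounds for Adaptive Sampling

**Theorem 4.** *Let $\mu_0>1$, $\sigma=\min\{1,\mu_0-1\}$ and $\nu=\max\{2,\mu_0\}$. Consider the conditions*
$$
n_T\ge Cr,\qquad n_t\ge C\mu_0r\log(r/\delta)\quad(t\le d).\tag{2}
$$

*(a) For every $\epsilon>0$ there is $C=C(\epsilon,T,\sigma)$ such that, if $r\ge C$ and (2) holds, then*
$$
Q^*\ge(1-\epsilon)\Big(r\sum_{t\le d}n_t+\Lambda(\nu)\,n_T(\sigma r)^d\log(r/\delta)\Big).
$$
*Moreover, on some tensor of $\mathcal C$, the expected number of observations of any $\delta$-correct algorithm is at least $1-\delta$ times this bound.*

*(b) There are $C,c_0>0$ depending only on $T$ such that, if $\mu_0\ge2$, $\delta\le1/4$ and (2) holds, then for every $r\ge1$,*
$$
Q^*\ge c_0\Big(r\sum_{t\le d}n_t+n_T(\mu_0r)^d\log(r/\delta)\Big).
$$

For $\mu_0\ge2$ we have $\sigma=1$ and $\nu=\mu_0$, so Theorems 1(b) and 4(a) match.

**Corollary 5.** *For every $\epsilon>0$ and $T\ge2$ there is $C$ such that, if $\mu_0\ge2$, $r\ge C$ and (2) holds, then*
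$$
1-\epsilon\ \le\ \frac{Q^*}{r\sum_{t<T}n_t+\Lambda(\mu_0)\,n_Tr^{T-1}\log(r/\delta)}\ \le\ 1+\epsilon .
$$

Under (2), Theorem 1(a) also has the optimal order in two further regimes. One is every rank $r\ge1$ when $\mu_0\ge2$ and $\delta\le1/4$. The other is every fixed $\mu_0>1$ when $r$ is large.

## 5 Conclusions and Open Problems

The cost of adaptive tensor completion is the sum of two terms. Learning the fiber spans costs $r$ entries per incoherent coordinate. Checking the slices for hidden components costs $\Lambda(\mu_0)r^{T-1}\log(r/\delta)$ entries per slice. Our analysis leaves three questions open.

1. What is the leading constant for $1<\mu_0<2$, or for bounded rank?
2. How fast is the limit in Corollary 5 approached? The proof uses polynomial approximation and gives no explicit value of $C$.
3. Does the constant change if the rank is known exactly? Our lower bound uses tensors of several ranks, all at most $r$.

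## Appendix A. Proof of Theorem 1

We first describe the repair step. The facts about incoherence used below are proved in Appendix C, and Theorem 3 is proved in Appendix D.

**Lemma 6.** *Given an observed mismatch $(x_1,\dots,x_d,j)$, at most $dr^{d-1}$ further observations locate a mode $t$ and a mode-$t$ fiber $f$ with $f(x_t)\ne(\Pi_tf)(x_t)$. Adding $f$ to $U_t$ and $x_t$ to $I_t$ raises $\dim U_t$ by one and keeps restriction to $I_t$ bijective.*

*Proof.* For $0\le t\le d$, consider the positions
$$
I_1\times\cdots\times I_t\times\{x_{t+1}\}\times\cdots\times\{x_d\}\times\{j\}.
$$
Those with $t=0$ or $t=d$ are already observed. Observe the others, of which there are at most $dr^{d-1}$. We have
$$
\mathbb M-\Pi\mathbb M=\sum_{t=1}^d\Pi_1\cdots\Pi_{t-1}(\mathrm{Id}-\Pi_t)\mathbb M .
$$
At the mismatch, the $t$th term is a linear combination of the numbers $f(x_t)-(\Pi_tf)(x_t)$, where
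$$
f=\mathbb M(i_1,\dots,i_{t-1},\,\cdot\,,x_{t+1},\dots,x_d,j),\qquad i_s\in I_s .
$$
All these numbers can be computed from the observed entries, and at least one is nonzero. For that fiber, $f-\Pi_tf$ vanishes on $I_t$ but not at $x_t$. This proves the second claim. ∎

There are at most $r$ repairs per mode, and the core only grows. Fibers, the core and Lemma 6 therefore account for at most
$$
r\sum_{t\le d}n_t+n_Tr^d+d^2r^d\tag{3}
$$
observations.

Write $K_0=(\mu_0r)^d$, $D_t=\dim A^{(t)}-\dim U_t$ and $D=\sum_tD_t\le dr$. By Lemma 9, a uniformly random entry is a mismatch with probability at least
$$
\frac{\max_tD_t}{n_TK_0}.\tag{4}
$$

**Part (a).** Each repair lowers $D$ by one. By (4), each iteration of Step 2 multiplies $\mathbb ED$ by at most $1-1/(dn_TK_0)$. At the end,
$$
\mathbb P(D\ge1)\le dr\,e^{-m/(dn_TK_0)}\le\delta .
$$
If $D=0$, then $\Pi\mathbb M=\mathbb M$. Adding $m$ to (3) gives the count.

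**Part (b), correctness.** Fix a small $\eta\in(0,1)$, and set
$$
q=\frac{\eta r}{n_TK_0},\qquad m=\Big\lceil\frac{2(dr+\log(2/\delta))}{q}\Big\rceil .
$$
Call an iteration of Step 2 successful if it makes a repair, or if $\max_tD_t\le\eta r$ already holds. By (4), each iteration is successful with conditional probability at least $q$. The number $X$ of successes thus satisfies $\mathbb Ee^{-X}\le(1-q/2)^m$. If $\max_tD_t>\eta r$ after Step 2, then $X\le dr$. This has probability at most $e^{dr-mq/2}\le\delta/2$.

Suppose now that $\max_tD_t\le\eta r$ after Step 2. By Lemma 8(b), the space $W=\bigotimes_{t\le d}A^{(t)}$ has leverage scores at most $K/N$ throughout Step 3. So do its subspaces. Since also $D\le d\eta r$, the algorithm does not abort. Moreover,
$$
k:=\dim U\le\mu_0^{-d}K\le K/2 .
$$

The residual $v=\mathbb M_j-(\Pi\mathbb M)_j$ lies in $W$ and is determined before $\Omega$ is drawn. If $v\ne0$, Theorem 3 shows that the test errs, by finding no mismatch, with conditional probability at most $e^{-L}$. A nonzero residual requires $D\ge1$, and every detection lowers $D$. Hence at most $dr$ tests have a nonzero residual, up to and including the first error. The probability of any error is at most $dre^{-L}=\delta/2$.

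If no test errs, each slice belongs to $U$ when the algorithm leaves it. It stays in $U$ as $U$ grows, and $\Pi$ fixes $U$. The output is then $\mathbb M$.

**Part (b), sample complexity.** Write $\Lambda=\Lambda(\mu_0)$ and $R=\mu_0^{-d}K$. Then $R\le r^d$ and $0\le R-k\le d\eta r^d$. The function $c$ is $1$-Lipschitz on $[0,1/2]$ by (8) below, so
$$
c(k/K)K\le c(\mu_0^{-d})K+R-k=\Lambda R+R-k\le(\Lambda+d\eta)r^d .
$$
On every run, Step 3 performs at most $n_T+d\eta r\le(1+d\eta)n_T$ tests. Since $\Lambda\ge1$, they cost at most
$$
(1+d\eta)\,n_T\Big[(1+\eta)(1+d\eta)\Lambda r^d\log(2dr/\delta)+C_\eta K_0\Big].
$$
Step 2 costs
$$
m\le1+\frac{2n_TK_0}{\eta}\Big(d+\frac{\log(2/\delta)}r\Big).
$$
Finally, $K_0\le2\Lambda r^d$ because $\mu_0^d\ge2$. Adding (3), the total is at most
$$
r\sum_{t\le d}n_t+\Big[(1+\eta)(1+d\eta)^2+O_{\eta,T}(1/\log r)\Big]\Lambda n_Tr^d\log(r/\delta).
$$
Choose $\eta$ small in terms of $\epsilon$ and $T$, and then $C$ large. ∎

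## Appendix B. Proof of Theorem 4

We perturb a block-diagonal tensor in two ways. Patches hide new components inside products of blocks, and force the second term of the bound. Spikes change one coordinate of a factor, and force the first. The two kinds occupy different slices, so their costs add.

### B.1 The hard instances

Fix a small $\eta\in(0,1/10)$. Below, $C$ is large in terms of $\eta$, $T$ and $\sigma$. Set
$$
b=\lfloor(1-\eta)r\rfloor,\quad b_1=\lfloor(1-\eta)\sigma b\rfloor,\quad s=\lfloor\eta\sigma r\rfloor,\quad \zeta=\frac{\eta\sigma}{10},\quad h_t=\frac{n_t}{\mu_0b}.
$$
Then $b+s\le r$ and $h_t\ge C\log(r/\delta)$.

In each mode $t\le d$, choose disjoint blocks $B^t_1,\dots,B^t_b\subseteq[n_t]$. The first $b_1$ are **large**, of size $\lceil(1+2\zeta)\nu h_t\rceil$. The others have size $\lceil(1+2\zeta)h_t\rceil$. To check that they fit, use $(\nu-1)\sigma=\mu_0-1$ and $(\mu_0-1)/\mu_0\ge\sigma/2$. The total size is at most
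$$
(1+3\zeta)h_t\big(b+(\nu-1)b_1\big)\le(1+3\zeta)\Big(1-\eta\frac{\mu_0-1}{\mu_0}\Big)n_t\le(1+3\zeta)(1-5\zeta)n_t\le n_t .
$$
The base tensor is
$$
\mathbb B=\sum_{l=1}^b\mathbf 1_{B^1_l}\otimes\cdots\otimes\mathbf 1_{B^d_l}\otimes e_l .
$$

A **patch** is a tensor $\mathbf 1_{S_1}\otimes\cdots\otimes\mathbf 1_{S_d}\otimes e_j$, where $j>b$ and each $S_t$ lies in a large block. We draw $s$ patches as follows.

- In each mode independently, assign the patches a uniformly random sequence of $s$ distinct large blocks.
- Choose their slices $j>b$ independently and uniformly.
- Form each $S_t$ by keeping the elements of its block independently with probability $1/\nu$. Condition on **balance**: both $S_t$ and its complement in the block have more than $h_t$ elements.

Before conditioning, both sizes are binomial with mean at least $(1+2\zeta)h_t$. By the Chernoff bound, a given patch is unbalanced with probability at most
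$$
2\sum_{t\le d}e^{-\zeta^2h_t}\le\delta/r.\tag{5}
$$

A **spike** is indexed by $(l,t,i)$ with $l\le b$, $t\le d$ and $i\notin B^t_l$. It is the $l$th term of $\mathbb B$ with the factor $\mathbf 1_{B^t_l}$ replaced by $\xi e_i$, for a small fixed $\xi>0$. Distinct spikes have disjoint supports. Independently of the patches, we draw $s$ spikes by choosing a uniformly random sequence of distinct indices $l$, and then an admissible pair $(t,i)$ uniformly for each.

**Lemma 7.** *For small enough $\xi$, the sum of $\mathbb B$ and any subset of the drawn patches and spikes belongs to $\mathcal C$.*

*Proof.* Each spike merges with its own term of $\mathbb B$, so the rank is at most $b+s\le r$.

Fix $t\le d$, and first take $\xi=0$. The mode-$t$ factors are the block indicators and the vectors $\mathbf 1_{S_t}$, with at most one $S_t$ per block. They are linearly independent. Their span has a basis of indicators of disjoint sets, each of size greater than $h_t$, so its leverage scores are strictly below $1/h_t$. There are finitely many configurations. By continuity, independence and the strict bound persist in all of them for some $\xi>0$.

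The space $A^{(t)}$ lies in the span of the factors. It contains the $b$ perturbed base factors, because each of the first $b$ slices is a single outer product. Hence $\mu(A^{(t)})\le n_t/(bh_t)=\mu_0$. ∎

### B.2 Proof of part (a)

Fix a $\delta$-correct algorithm. Let $\mathbb X$ be the sum of $\mathbb B$, the first $s-1$ patches and the first $s-1$ spikes. Run the algorithm on $\mathbb X$. Let $E$ be the event that it succeeds, and let $\Omega$ be the set of observed positions. Let $Q_1$ count the positions of $\Omega$ in slices $j>b$, and let $Q_2$ count the rest.

**A further perturbation is rarely missed.** Let $g_1,\dots,g_s$ be either the patches or the spikes, and put $\mathbb Y=\mathbb X+g_s$. Suppose that $E$ holds and $g_s$ vanishes on $\Omega$. Then the run on $\mathbb Y$ with the same random seed sees the same values, and outputs $\mathbb Y-g_s$.

The tensor $\mathbb Y$ is a symmetric function of the exchangeable, distinct, nonzero tensors $g_1,\dots,g_s$. So the $s$ events "the output on $\mathbb Y$ is $\mathbb Y-g_a$" are disjoint and equally likely. Each implies failure, so each has probability at most $\delta/s$. It follows that
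$$
\mathbb P(g_s\text{ vanishes on }\Omega\mid E)\le\frac{\delta}{s(1-\delta)}\le\frac{2\delta}s.\tag{6}
$$

In the next two steps we first condition on the seed and on the first $s-1$ patches and spikes. These determine $E$ and $\Omega$. We then average over $E$.

**Patches.** A **cell** is a product of $d$ large blocks and one slice index $j>b$. The cell of the last patch is uniform among
$$
M=(b_1-s+1)^d(n_T-b)
$$
disjoint cells.

Suppose that a cell contains $q$ observed positions. Before conditioning on balance, the patch avoids each of them with probability $1-\nu^{-d}$. These are decreasing events of independent Bernoulli variables. Harris's inequality [10] states that the probability of an intersection of such events is at least the product of their probabilities. By (5), the balanced patch therefore avoids all $q$ positions with probability at least $(1-\nu^{-d})^q-\delta/r$.

Average over the cells and then over $E$. Jensen's inequality and (6) give
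$$
(1-\nu^{-d})^{\mathbb E[Q_1\mid E]/M}\le\frac{2\delta}s+\frac\delta r\le\frac{3\delta}s .
$$
Consequently, for large $C$,
$$
\mathbb E[Q_1\mid E]\ge\Lambda(\nu)M\log\frac{s}{3\delta}\ge(1-4\eta)^{d+2}\Lambda(\nu)\,n_T(\sigma r)^d\log(r/\delta).\tag{7}
$$

**Spikes.** Each block in mode $t$ has at most $n_t/b_1\le\eta n_t$ elements. Each possible value of the last spike thus has conditional probability at most
$$
\frac1{(b-s)(1-\eta)\sum_{t\le d}n_t}.
$$
An observed position lies in the support of at most one spike. By (6),
$$
\mathbb E[Q_2\mid E]\ge(1-1/s)(b-s)(1-\eta)\sum_{t\le d}n_t\ge(1-5\eta)\,r\sum_{t\le d}n_t .
$$

Add this to (7) and take $\eta$ small in terms of $\epsilon$ and $T$. Then $\mathbb E[\,|\Omega|\mid E]$ is at least the stated bound, and so is the worst-case count. Since $\mathbb P(E)\ge1-\delta$, the bound on the expected count also follows. ∎

### B.3 Proof of part (b)

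Part (a) with $\epsilon=1/2$ covers all $r$ above a constant depending on $T$, since $\Lambda(\mu_0)\ge\mu_0^d/2$. For bounded $r$ it suffices to prove lower bounds of order $n_t$, for each $t\le d$, and of order $n_T\mu_0^d\log(1/\delta)$.

We use tensors of rank at most one and a single perturbation. The argument for (6), with $s=1$, shows that a successful run misses the perturbation with conditional probability at most $4\delta/3\le1/3$.

First let $\mathbb X$ be the all-ones tensor, and add $\xi e_i$ to its mode-$t$ factor, with $i$ uniform. For small $\xi$ the coherence is at most $2$. Each observation detects only one value of $i$, so $Q^*\ge2n_t/3$.

Next let $\mathbb X=0$, and add $\mathbf 1_{S_1}\otimes\cdots\otimes\mathbf 1_{S_d}\otimes e_j$ with $j$ uniform. Here $S_t$ keeps each element of $[n_t]$ with probability $3/(2\mu_0)$, conditioned on $|S_t|\ge n_t/\mu_0$. This tensor is in $\mathcal C$. By (2), the conditioning removes probability at most $\sum_te^{-n_t/(12\mu_0)}\le\delta/2$.

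Put $p=(3/(2\mu_0))^d\le3/4$. Harris's and Jensen's inequalities give
$$
(1-p)^{Q^*/n_T}\le2\delta\le\sqrt\delta .
$$
Since $-\log(1-p)\le2p$, we obtain $Q^*\ge n_T\log(1/\delta)/(4p)$. ∎

## Appendix C. Properties of Incoherence

**Lemma 8.** *(a) If $V\subseteq A$ are nonzero subspaces, then $\ell_i(V)\le\ell_i(A)$. There are at least $\dim V/\max_i\ell_i(A)$ coordinates on which $V$ is not identically zero.*

*(b) The leverage scores of a tensor product of subspaces are the products of the leverage scores of the factors.*

*Proof.* Monotonicity follows from $\mathcal P_V=\mathcal P_V\mathcal P_A$. The scores of $V$ sum to $\dim V$ and are zero wherever $V$ vanishes, which gives the count. Part (b) holds because the projection onto a tensor product is the tensor product of the projections. ∎

**Lemma 9.** *For every $t\le d$, at least a fraction $D_t/(n_T(\mu_0r)^d)$ of all positions are mismatches.*

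*Proof.* Assume $D_t\ge1$. The slices of $\mathbb S=\mathbb M-\Pi\mathbb M$ lie in $\bigotimes_{s\le d}A^{(s)}$. Let $V\subseteq A^{(t)}$ be the span of the mode-$t$ fibers of $\mathbb S$. The mode-$t$ fibers of $\Pi\mathbb M$ lie in $U_t$, so $V+U_t=A^{(t)}$ and $\dim V\ge D_t$.

By Lemma 8(a), $V$ is not identically zero on at least a fraction $D_t/(\mu_0r)$ of the indices $i\in[n_t]$. For each such $i$ there is a $j$ such that fixing the $t$th index of $\mathbb S_j$ to $i$ gives a nonzero element of $\bigotimes_{s\le d,\,s\ne t}A^{(s)}$. By Lemma 8, at least a fraction $(\mu_0r)^{-(d-1)}$ of its entries are nonzero. Multiplying these two fractions by $1/n_T$ proves the claim. ∎

## Appendix D. Proof of Theorem 3

We draw a Poisson sample and then a small second sample that corrects its imbalance with respect to $U$. If the first sample misses the support of $v$, then either it compensates elsewhere, which is an additional large deviation, or the second sample concentrates on that support.

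### D.1 The sampling intensities

Let $u_i\in\mathbb R^k$ be the rows of an orthonormal basis matrix of $U$. Write $\ell_i=\|u_i\|^2$ and $\theta=k/K\le1/2$. The formula
$$
c(x)=\int_0^1(1-x)^s\,ds
$$
shows that $c$ is concave on $[0,1)$. Write its tangent line at $\theta$ as $\beta-\Delta x$, and put $\alpha=\beta-\Delta$. Then
$$
\Delta=-c'(\theta)=\int_0^1s(1-\theta)^{s-1}ds\in[\tfrac12,1],\qquad \alpha=\int_0^1(1-s)(1-\theta)^s\,ds\ge\tfrac14.\tag{8}
$$
Define
$$
\rho_i=\alpha\ell_i+\beta(K/N-\ell_i)>0,\qquad\text{so that}\qquad\sum_i\rho_i=\beta K-\Delta k=c(\theta)K .
$$
Let $\varphi(\tau)=e^\tau-1-\tau$, an increasing bijection of $[0,\infty)$.

Fix a unit vector $v$ as in the theorem, with support $S$. Set
$$
p=\mathcal P_Uv,\qquad w=v-p,\qquad a=\alpha\|p\|^2+\beta\|w\|^2=\beta-\Delta\|p\|^2\ge\tfrac14 .
$$
Define $\tau_i^*\ge0$ by
$$
\rho_i\varphi(\tau_i^*)=\Delta p_i^2/a .
$$

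**Lemma 10.** *Let $B=\sum_{i\notin S}\rho_i\varphi(\tau^*_i)$. Then $B\le4$ and $\sum_{i\in S}\rho_i(1+\tau_i^*)\ge1+B$.*

*Proof.* First, $B\le\Delta\|p\|^2/a\le4$.

For $\tau>0$, the tangent bound at $x=1-e^{-\tau}$ reads $x/\tau\le\beta-\Delta x$. Multiplying by $e^\tau$ and applying Cauchy–Schwarz gives
$$
\beta e^\tau\ge\big(\tau+\varphi(\tau)\big)\Big(\frac1\tau+\Delta\Big)\ge\Big(1+\sqrt{\Delta\varphi(\tau)}\Big)^2.\tag{9}
$$
The outer inequality extends to $\tau=0$ by continuity.

We have $p_i^2\le\ell_i\|p\|^2$. If $w\ne0$, the $i$th leverage score of $U+\operatorname{span}(v)$ is $\ell_i+w_i^2/\|w\|^2$. So in all cases $w_i^2\le(K/N-\ell_i)\|w\|^2$. Cauchy–Schwarz now gives
$$
|\alpha p_i+\beta w_i|\le\alpha\sqrt{\ell_i}\,\|p\|+\beta\sqrt{K/N-\ell_i}\,\|w\|\le\sqrt{a\rho_i}.
$$
Since $\beta v_i=(\alpha p_i+\beta w_i)+\Delta p_i$, the definition of $\tau_i^*$ and (9) yield
$$
\beta|v_i|\le\sqrt{a\rho_i}\Big(1+\sqrt{\Delta\varphi(\tau_i^*)}\Big)\le\sqrt{a\rho_i\beta e^{\tau_i^*}} .
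$$
Thus $\rho_ie^{\tau^*_i}\ge\beta v_i^2/a$. Subtracting $\rho_i\varphi(\tau_i^*)$ gives
$$
\rho_i(1+\tau_i^*)\ge\frac{\beta v_i^2-\Delta p_i^2}{a}.
$$
The right side sums over $S$ to $(\beta-\Delta\|p\|^2)/a+B=1+B$. ∎

### D.2 The random set

The numbers $\tau_i^*$ depend on the unknown vector $v$. A polynomial approximation lets one second sample serve every $v$.

Put $\gamma=\eta/13$, so that $(1+\gamma)/(1-6\gamma)\le1+\eta$. Let $\psi(\xi)=\varphi^{-1}(16\xi^2)$.

**Lemma 11.** *There is a polynomial $f(\xi)=\sum_{j=2}^Jf_j\xi^j$, depending only on $\gamma$, with $\max\{0,\psi-\gamma\}\le f\le\psi$ on $[-1,1]$.*

*Proof.* The function $g=\max\{0,\psi-\gamma\}/\xi^2$ vanishes near $0$, so it extends continuously to $[-1,1]$. Since $\psi(\xi)\sim\sqrt{32}\,|\xi|$ at $0$, the difference $\psi/\xi^2-g=\min\{\psi,\gamma\}/\xi^2$ is at least some $\kappa>0$ for $0<|\xi|\le1$. By the Weierstrass theorem there is a polynomial $h$ with $g\le h\le g+\kappa$. Take $f=\xi^2h$. ∎

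Set
$$
F=\sum_jf_j^2,\qquad\lambda=\frac{L+\log(2/\gamma)}{1-6\gamma},\qquad z_i=\frac{u_i}{2\sqrt{\rho_i}} .
$$
Since $\rho_i\ge\ell_i/4$, we have $\|z_i\|\le1$.

Draw independent variables $X_i\sim\mathrm{Poisson}(\lambda\rho_i)$. Form the matrices
$$
G_j=\sum_i(X_i-\lambda\rho_i)\,z_i\big(z_i^{\otimes(j-1)}\big)^{\!\top},\qquad H=F\sum_{j=2}^JG_jG_j^\top\in\mathbb R^{k\times k}.
$$
Given $X$, draw independent variables
$$
Y_i\sim\mathrm{Poisson}\Big(\frac{u_i^\top Hu_i}{\gamma\lambda}\Big).
$$
Let $\Omega_0=\{i:X_i+Y_i>0\}$. This construction does not involve $v$.

By independence,
$$
\mathbb E\operatorname{tr}H=F\sum_j\sum_i\lambda\rho_i\|z_i\|^{2j}\le FJ\lambda k .
$$
Also $\sum_iu_i^\top Hu_i=\operatorname{tr}H$. Therefore
$$
\mathbb E|\Omega_0|\le m_0:=\lambda c(\theta)K+FJk/\gamma.\tag{10}
$$

### D.3 The probability of a miss

Let $x=\sum_{i\in S}v_iu_i$ and $y=\frac12\sqrt{\Delta/a}\;x$. Then $p_i=\langle u_i,x\rangle$ and $\|y\|\le\|x\|\le1$. Also,
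$$
16\langle z_i,y\rangle^2=\frac{\Delta p_i^2}{a\rho_i},
$$
so $\tau_i^*=\psi(\langle z_i,y\rangle)$. Define
$$
\tau_i=f(\langle z_i,y\rangle),\qquad Z=\sum_i(X_i-\lambda\rho_i)\tau_i=\sum_jf_j\,y^\top G_j\,y^{\otimes(j-1)} .
$$
Two applications of Cauchy–Schwarz, the second using $\|v\|=1$, give
$$
Z^2\le F\sum_j\|G_j^\top y\|^2=y^\top Hy\le x^\top Hx=\Big\|\sum_{i\in S}v_iH^{1/2}u_i\Big\|^2\le\sum_{i\in S}u_i^\top Hu_i .
$$
Hence, completing the square,
$$
\mathbb P(Y_S=0\mid X)\le e^{-Z^2/(\gamma\lambda)}\le e^{Z+\gamma\lambda/4}.
$$
The Poisson moment generating function now gives
$$
\mathbb P(\Omega_0\cap S=\emptyset)\le e^{\gamma\lambda/4}\,\mathbb E\big[\mathbf 1\{X_S=0\}e^Z\big]=e^{\gamma\lambda/4-\lambda\Phi},
$$
where
$$
\Phi=\sum_{i\in S}\rho_i(1+\tau_i)-\sum_{i\notin S}\rho_i\varphi(\tau_i).
$$
By Lemma 11, $0\le\tau_i\le\tau_i^*$ and $1+\tau_i\ge(1-\gamma)(1+\tau_i^*)$. Lemma 10 then gives
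$$
\Phi\ge(1-\gamma)(1+B)-B\ge1-5\gamma .
$$
Consequently,
$$
\mathbb P(\Omega_0\cap S=\emptyset)\le e^{-(1-6\gamma)\lambda}=\frac\gamma2e^{-L}.
$$

Finally, let $\Omega$ be $\Omega_0$ conditioned on $|\Omega_0|\le(1+\gamma)m_0$. It can be drawn by rejection, without observing any entry. By (10) and Markov's inequality, the conditioning event has probability at least $\gamma/(1+\gamma)\ge\gamma/2$. Hence $\mathbb P(\Omega\cap S=\emptyset)\le e^{-L}$, and always
$$
|\Omega|\le(1+\gamma)m_0\le(1+\eta)\,c(\theta)KL+C_\eta K .\qquad∎
$$
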